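# Fixed-Price Marketing with Arbitrarily Distributed Subadditive Valuations: The Barrier at One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller gives a good with positive network externalities to some buyers for free and posts one price for everyone else. Mirrokni, Roch and Sundararajan gave a $\frac12$-approximation to the optimal revenue when inherent valuations have non-decreasing densities. They asked whether a monotone hazard rate would suffice. We show that it does not, and we nearly determine what is possible with no distributional assumption.

For monotone subadditive valuations with an arbitrary joint distribution, given by samples, we obtain a $0.218$-approximation up to an arbitrarily small additive error. When edge weights may be correlated, beating $\frac14$ is NP-hard, even with linear influence and i.i.d. inherent valuations of monotone hazard rate. Against strategies that give away at most $\gamma$ copies per sale, the best ratio is $\frac14-\Theta(\gamma\log\frac1\gamma)$ as $\gamma\to0$; the hardness for the second term assumes the Unique Games Conjecture. Under that conjecture, $\frac12$ is unattainable for monotone hazard rates even with independent weights.

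## 1 Introduction

A game console or a messaging service is worth more to a customer once her friends have it, and sellers exploit this by handing out free copies. Mirrokni, Roch and Sundararajan [14] formalized the simplest such campaign. The seller picks a set $A$ of recipients and a single price $p$. Any other buyer purchases as soon as her value, which grows with the set of owners, reaches $p$. The task is to choose $A$ and $p$ so that the resulting cascade brings in the most revenue.

The $\frac12$-approximation of [14] requires independent inherent valuations with *non-decreasing densities*. High inherent values must be at least as likely as low ones. This excludes any market in which most customers care little for the good until their friends own it. The assumption makes a buyer's purchase probability concave in the influence she receives, so that the cascade is submodular [16]. Without it, the cascade is a threshold process with arbitrary thresholds, and influence maximization in such processes is inapproximable [11].

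The open question of [14] is whether the monotone hazard rate (MHR) condition can replace this assumption. The only guarantee we know that needs no assumption on the distributions is the factor $\frac18$ sketched there for deterministic valuations, which extends to random ones by averaging. In this paper we ask how much revenue an efficient seller can secure when the distributions are arbitrary.

**Our Results.** Call a strategy *$\gamma$-frugal* if it gives away at most $\gamma$ copies per expected sale. Promotions that send samples to a few reviewers have small $\gamma$.

1. For monotone subadditive valuations with any joint distribution, we give a $0.218$-approximation. Against every $\gamma$-frugal strategy with $\gamma\le\frac18$, we obtain the ratio $\frac14(1-\gamma\ln\frac1\gamma)$. Both guarantees hold up to an arbitrarily small additive error (Theorem 1).
2. It is NP-hard to beat $\frac14$, even against $\gamma$-frugal strategies with arbitrarily small $\gamma$ (Theorem 2). This holds in the graph model of [14], with linear influence and i.i.d. MHR inherent valuations. The edge weights are correlated. The theorem of [14] allows this, since its proof conditions on all the weights.
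3. Under the Unique Games Conjecture (UGC), the loss of order $\gamma\ln\frac1\gamma$ is necessary for small $\gamma$ (Theorem 3).
4. Under UGC, the ratio $0.493$ is unattainable for i.i.d. MHR inherent valuations even with independent weights (Theorem 4). So the question of [14] has a negative answer on its narrowest reading too.

Thus $\frac14$ is the exact threshold as $\gamma\to0$. For unrestricted $\gamma$ we do not determine the threshold exactly: it lies between $0.218$ and $\frac14$, and strictly below $\frac14$ under UGC. A wider gap remains for independent weights.

The algorithm replaces submodularity with two facts. First, subadditivity passes from individual buyers to the whole cascade once the price is halved (Lemma 1). Hence the ways in which a buyer can fail to purchase at half price form an intersecting family. Second, an entropy inequality extracts from such a family a *linear* constraint that is satisfied by every set of recipients that wins this buyer at full price (Proposition 1). The same constraint bounds her probability of not purchasing. Gradient ascent can then be used, although the revenue has no concavity of its own.

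**More Related Work.** Hartline, Mirrokni and Sundararajan [9] introduced influence-and-exploit strategies with personalized prices, and Fotakis and Siminelakis [7] sharpened their analysis for the uniform additive model. Both papers derive hardness from Maximum Acyclic Subgraph, as we do in Theorem 4. Akhlaghpour et al. [2] let a public price vary over time. Lu and Lakshmanan [13] add prices and valuations to the linear threshold model. The algorithm of [14] relies on unconstrained submodular maximization [4]. Strong hardness results for non-submodular cascades appear in [6,11,18]. They do not apply to us directly, because a seller can lower all thresholds by lowering the price.

Lemma 1 extends the symmetry argument behind the factor $\frac18$ in [14] from one buyer to a cascade. Proposition 1 is in the spirit of the biased Erdős–Ko–Rado theorem [1] and of Talagrand's questions on sets that cannot be covered by a few members of a large family [19]. We have not found its statement elsewhere. Our first rounding scheme is modeled on LP rounding for Max-Dicut [20]. Gradient methods have been used for non-concave objectives in submodular maximization [10].

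A proof of UGC has recently been announced [17]. We keep UGC as an explicit hypothesis wherever it is used.

## 2 Model

A monopolist has an unlimited supply of a good, at no cost, and faces a set $V$ of $n$ buyers.

**Externality Model.** Buyer $i$ has value $v_i(S)\ge0$ when the set of owners is $S\subseteq V\setminus\{i\}$. Each $v_i$ is non-decreasing and *subadditive*: $v_i(S\cup T)\le v_i(S)+v_i(T)$. We allow $v_i(\emptyset)>0$. The profile $v=(v_i)_{i\in V}$ has an arbitrary joint distribution. An algorithm may draw independent profiles and query their values.

A special case is the *graph model* of [14], where
$$v_i(S)=\omega_i+f_i\Big(\sum_{j\in S}w_{ij}\Big).$$
The inherent valuations $\omega_i$ and the weights $w_{ij}$ are random and non-negative. Each $f_i$ is concave and non-decreasing, with $f_i(0)=0$.

**Fixed-Price Marketing.** Before $v$ is drawn, the seller chooses a set $A$ of free recipients and a price $p\in[0,1]$. A buyer $i$ purchases once the current set $S$ of owners satisfies $v_i(S)\ge p$. Values above $1$ may be truncated without affecting any purchase.

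Call $S$ *$p$-closed* if $v_i(S)<p$ for all $i\notin S$. By monotonicity, the cascade ends at the smallest $p$-closed superset of $A$, which we denote by $C_p(A)$. This set grows with $A$ and shrinks with $p$. The expected sales and revenue are
$$N_p(A)=\mathbb E\,|C_p(A)\setminus A|,\qquad Y_p(A)=p\,N_p(A).$$
Let $\mathrm{OPT}=\sup_{A,p}Y_p(A)$. The strategy $(A,p)$ is $\gamma$-frugal if $|A|\le\gamma N_p(A)$.

## 3 Approximation Algorithm

We begin with the structural fact that underlies the algorithm.

**Lemma 1 (Splitting).** *For every profile, every price $p$ and all $A,B\subseteq V$,*
$$C_p(A\cup B)\subseteq C_{p/2}(A)\cup C_{p/2}(B).$$

*Proof.* Let $X=C_{p/2}(A)$ and $X'=C_{p/2}(B)$. If $i\notin X\cup X'$, then $v_i(X\cup X')\le v_i(X)+v_i(X')<p$. So $X\cup X'$ is a $p$-closed superset of $A\cup B$. ∎

**A Simple $\frac18$-Approximation.** Call $i$ *eligible* at price $p$ if $v_i(V\setminus\{i\})\ge p$. Only eligible buyers can pay $p$. As in [14], give the good to each buyer independently with probability $\frac12$, and charge $p/2$. An eligible buyer $i$ receives no free copy with probability $\frac12$. In that case, Lemma 1 shows that either the recipients or the other non-recipients would lead her to buy. By symmetry, she buys with probability at least $\frac12$.

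This loses three factors of two: one in the price, one in the giveaways, and one in failed purchases. We now recover almost all of the third.

**A $0.218$-Approximation.** Fix a price $p$, a profile $v$ and an eligible buyer $i$. Her *failure family* is
$$\mathcal F_i=\big\{U\subseteq V\setminus\{i\}:\ i\notin C_{p/2}\big(V\setminus(U\cup\{i\})\big)\big\}.$$
Here $U$ is the set of other buyers who get no free copy. Say that a family is *intersecting on $T$* if $U\cap U'\cap T\neq\emptyset$ for all members $U,U'$, possibly equal. We claim that
$$i\in C_p(T)\setminus T\quad\Longrightarrow\quad\mathcal F_i\text{ is intersecting on }T.\tag{1}$$
Indeed, if $U\cap U'\cap T=\emptyset$, then $T=(T\setminus U)\cup(T\setminus U')$. By Lemma 1, one of these two sets leads $i$ to buy at price $p/2$. So $U$ or $U'$ is not in $\mathcal F_i$.

Suppose each buyer $j$ is denied a free copy independently with probability $s_j\le\frac12$. Let $U$ be the set of denied buyers other than $i$, and let $\mu=\mathbb P[U\in\mathcal F_i]$. Then $i$ pays $p/2$ with probability $s_i(1-\mu)$.

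If $\mu>0$, let $\nu$ be the law of $U$ conditioned on $U\in\mathcal F_i$. Order the buyers arbitrarily, and write $U_{<j}$ for the part of $U$ before $j$. With $h$ the binary entropy in bits, define for $j\neq i$
$$a_j=\nu(j\in U\mid U_{<j}),\qquad m_j=\mathbb E_\nu\big[1-h(\max\{a_j,\tfrac12\})\big].\tag{2}$$

The algorithm maintains a point $x\in[0,1]^V$ and uses the probabilities $s_j=s(x_j)$. There are two *schemes*, each consisting of a function $s$ and a surrogate $\Lambda$. In the second, $\gamma\le\frac18$ and $t=\ln\frac1{2\gamma}>1$.
$$\text{I:}\qquad s(\xi)=\frac{1-\xi}{2-\xi},\qquad\Lambda(\xi,z)=0.436\,\min\{1-\xi,z\};$$
$$\text{II:}\qquad s(\xi)=\frac{e^{-t\xi}}2,\qquad\Lambda(\xi,z)=\frac{1-t\xi}2-\frac{e^{-t(\xi+z)}}4.$$
Put $K=1$ in scheme I and $K=t$ in scheme II. On $[0,1]\times\mathbb R_+$, the function $\Lambda$ is concave, non-decreasing in $z$, $K$-Lipschitz in each variable, and at most $K$ in absolute value.

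Let $\delta$ and $1/R$ be sufficiently small polynomials in $\epsilon/(Kn)$. The algorithm is as follows.

1. For each multiple $p\in(0,1]$ of $\epsilon/(4n)$, set $x^1=0$ and do the following for $r=1,\dots,R$.
   - Draw a set $A_r$ that omits each $j$ independently with probability $s(x^r_j)$. Record the candidate $(A_r,p/2)$.
   - Draw a fresh profile $v$. For each eligible $i$, run the procedure of Proposition 3 below with $s_j=s(x_j^r)$. If it declares $\mu\le\delta$, put $\zeta_i(y)\equiv1$. Otherwise it returns an estimate $\tilde m$ of (2); put $\zeta_i(y)=\tilde m\cdot y$.
   - Let $g_r(y)=\sum_{i\text{ eligible}}\Lambda(y_i,\zeta_i(y))$. Add to $x^r$ a supergradient of $g_r$ at $x^r$, scaled by $1/(Kn\sqrt R)$. Project onto $[0,1]^V$ to get $x^{r+1}$.
2. Estimate the revenue of every candidate by simulation, and output the best.

**Theorem 1 (Approximation).** *Let the valuations be non-decreasing and subadditive, with any joint distribution, and let $\epsilon>0$.*

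*(a) With scheme I, the algorithm runs in time $\mathrm{poly}(n,1/\epsilon)$, and its expected revenue is at least $0.218\,\mathrm{OPT}-\epsilon$.*

*(b) With scheme II and $0<\gamma\le\frac18$, it runs in time $\mathrm{poly}(n,1/\epsilon,\log\frac1\gamma)$. For every $\gamma$-frugal strategy $(A_*,p_*)$, its expected revenue is at least*
$$\tfrac14\Big(1-\gamma\ln\tfrac1\gamma\Big)Y_{p_*}(A_*)-\epsilon.$$

*Remark 1.* The additive error in (a) can be made multiplicative whenever $\mathrm{OPT}\ge1/\mathrm{poly}(n)$. For example, if some $\omega_i$ has a density bounded by a constant $\bar g\ge1$, then the price $1/(2\bar g)$ shows that $\mathrm{OPT}\ge1/(4\bar g)$.

*Proof.* We use three propositions, which are proved afterwards.

**Proposition 1 (Linear constraints).** *Suppose that all $s_j\le\frac12$ and $\mu>0$. The vector $m$ in (2) satisfies:*

*(a) $\sum_{j\in T}m_j\ge1$ for every $T\subseteq V\setminus\{i\}$ on which $\mathcal F_i$ is intersecting;*

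*(b) $\mu\le\prod_js_j^{m_j}$, where $0^0=1$.*

**Proposition 2 (Rounding).** *In both schemes, $s(\xi)\ge\Lambda(\xi,z)$ for all $\xi$ and $z$. Moreover, if $m\ge0$, $\sum_jm_j\ge1$ and $\mu\le\prod_js(x_j)^{m_j}$, then*
$$s(x_i)(1-\mu)\ge\Lambda(x_i,m\cdot x).$$

**Proposition 3 (Estimation).** *In time $\mathrm{poly}(n,1/\delta)$ one can either declare that $\mu\le\delta$ or return a vector $\tilde m\in[0,1]^{V\setminus\{i\}}$. With probability at least $1-\delta$ the answer is correct, which in the second case means that $\mu>0$ and $\|\tilde m-m\|_1\le\delta$.*

Fix a strategy $(A_*,p_*)$, assumed $\gamma$-frugal in case (b). If $p_*<\epsilon/(4n)$ there is nothing to prove. Otherwise let $p$ be the largest grid price at most $p_*$, and put $N=N_p(A_*)$. Then $N\ge N_{p_*}(A_*)$ and $pN\ge Y_{p_*}(A_*)-\epsilon/4$.

*The surrogate is at most our sales.* For an eligible $i$, apply (1) with $T=V\setminus\{i\}$. By Proposition 1, the hypotheses of Proposition 2 hold whenever $\mu>0$. So if the estimation is correct, then in either of its two cases $i$ pays with probability at least $\Lambda(x_i^r,\zeta_i(x^r))-K\delta$. Allowing for incorrect estimations,
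$$\mathbb E\,N_{p/2}(A_r)\ge\mathbb E\,g_r(x^r)-O(Kn\delta).\tag{3}$$

*The surrogate is large at $A_*$.* Let $y^*$ be the indicator vector of $A_*$. Suppose that $i$ pays under $(A_*,p)$ in the profile drawn in round $r$. Then she is eligible and $y_i^*=0$. By (1) and Proposition 1(a), a correct estimation gives $\zeta_i(y^*)\ge1-\delta$. So her term in $g_r(y^*)$ is at least $\Lambda(0,1)-K\delta$.

In scheme I we have $\Lambda(0,1)=0.436$, and all other terms are non-negative.

In scheme II we have $\Lambda(0,1)=(1-\gamma)/2$. Each of the at most $\gamma N$ members of $A_*$ contributes at least $\Lambda(1,0)=(1-t-\gamma)/2$, a negative number. All other terms are non-negative. Since $t=\ln\frac1\gamma-\ln2$,
$$N\,\frac{1-\gamma}2+\gamma N\,\frac{1-t-\gamma}2=\frac N2(1-\gamma t-\gamma^2)\ge\frac N2\Big(1-\gamma\ln\frac1\gamma\Big).$$

Let $B=0.436N$ in scheme I and $B=\frac N2(1-\gamma\ln\frac1\gamma)$ in scheme II. We have shown that
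$$\mathbb E\,g_r(y^*)\ge B-O(Kn\delta).\tag{4}$$

*Comparing the two.* Each $g_r$ is concave, with supergradients of norm at most $Kn^{3/2}$. The cube has diameter $\sqrt n$. The regret bound for projected gradient ascent [21] holds for every sequence of such functions, and gives
$$\frac1R\sum_rg_r(x^r)\ge\frac1R\sum_rg_r(y^*)-\frac{Kn^2}{\sqrt R}.$$
Together with (3) and (4), this yields $\mathbb E\max_rN_{p/2}(A_r)\ge B-\epsilon/4$. Multiply by the price $p/2$. By Hoeffding's inequality, polynomially many simulations make the expected loss in step 2 at most $\epsilon/4$. Both claims follow. ∎

*Proof (of Proposition 1).* Logarithms are in base 2.

(a) Draw $U\sim\nu$ and enlarge $U\cap T$ to a set $W\subseteq T$ as follows. If $j\in T\setminus U$ and $a_j<\frac12$, add $j$ with probability $(\frac12-a_j)/(1-a_j)$, using an independent uniform variable for each $j$. Given $U_{<j}$ and the earlier uniform variables, $j$ lies in $W$ with probability $\max\{a_j,\frac12\}$. These data determine $W_{<j}$. Since conditioning reduces entropy, the chain rule gives
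$$H(W)\ge\sum_{j\in T}\mathbb E_\nu\,h(\max\{a_j,\tfrac12\})=|T|-\sum_{j\in T}m_j.$$
Any two possible values of $W$ intersect. So at most one set from each complementary pair of subsets of $T$ can occur, and $H(W)\le|T|-1$. This proves (a).

(b) If $s_j=0$, then $a_j=m_j=0$, and we may discard $j$. The relative entropy of $\nu$ with respect to the product measure is $\log(1/\mu)$. By the chain rule,
$$\log(1/\mu)=\sum_j\mathbb E_\nu\,d(a_j\|s_j),$$
where $d$ is the binary relative entropy. It therefore suffices to show that, for $0<s\le\frac12$ and $L=\log(1/s)\ge1$,
$$d(a\|s)\ge\big(1-h(\max\{a,\tfrac12\})\big)L.$$
For $a\le\frac12$ the right side is zero. Let $a>\frac12$. Since $s(1-s)\le\frac14$, we have $\log\frac1{1-s}\ge2-L$. Hence
$$\begin{aligned}d(a\|s)-(1-h(a))L&\ge aL+(1-a)(2-L)-h(a)-(1-h(a))L\\&=(L-1)\big(h(a)-2(1-a)\big).\end{aligned}$$
The last expression is non-negative, because $h$ is concave with $h(\frac12)=1$ and $h(1)=0$. ∎

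*Proof (of Proposition 2).* The first claim follows from $s(\xi)\ge(1-\xi)/2$ in scheme I and from $s(\xi)\ge(1-t\xi)/2$ in scheme II.

In scheme II, the hypotheses give $\mu\le\frac12e^{-t\,m\cdot x}$. Thus
$$s(x_i)(1-\mu)\ge\tfrac12e^{-tx_i}-\tfrac14e^{-t(x_i+m\cdot x)}\ge\Lambda(x_i,m\cdot x).$$

In scheme I, let $z=\min\{1-x_i,m\cdot x\}$. Since $s$ is decreasing, $s(x_i)\ge s(1-z)=z/(1+z)$. It remains to show that $1-\mu\ge0.436(1+z)$.

The function $\psi=\ln(1/s)$ is convex, with $\psi'(\xi)=1/((1-\xi)(2-\xi))$. Its tangent at $\xi$ has intercept $b(\xi)=\psi(\xi)-\xi\psi'(\xi)$. This intercept decreases in $\xi$, and
$$b(\tfrac9{14})=\ln\tfrac{19}5-\tfrac{126}{95}>0.$$
Using the tangent at $\xi=\min\{z,\frac9{14}\}$,
$$\ln\frac1\mu\ge\sum_jm_j\psi(x_j)\ge b(\xi)\sum_jm_j+\psi'(\xi)\,m\cdot x\ge b(\xi)+\psi'(\xi)z.$$

If $z\le\frac9{14}$, this says that $\mu\le s(z)$. Then $1-\mu\ge1/(2-z)\ge\frac49(1+z)$, which is enough.

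If $z>\frac9{14}$, then $\mu\le e^{-2.06z}$, because $\psi'(\frac9{14})=\frac{196}{95}>2.06$. The concave function $1-e^{-2.06z}-0.436(1+z)$ exceeds $0.01$ at $z=\frac9{14}$ and exceeds $0.0005$ at $z=1$. So it is positive in between. ∎

*Proof (of Proposition 3).* Membership in $\mathcal F_i$ is decided by running one cascade. Estimate $\mu$ within $\delta/4$, and declare $\mu\le\delta$ if the estimate is at most $3\delta/4$. Otherwise we may assume $\mu\ge\delta/2$, and $\nu$ can be sampled by rejection.

Fix $j$ and a small $\kappa>0$. Let $M=\mathbb P[U\in\mathcal F_i\mid U_{<j}]$, computed under the product measure. Then
$$\nu(M<\kappa\mu)=\mathbb E\big[M\,\mathbf 1\{M<\kappa\mu\}\big]/\mu\le\kappa.$$
When $M\ge\kappa\mu$, rejection sampling with $U_{<j}$ held fixed succeeds with probability at least $\kappa\delta/2$ per trial. So $\mathrm{poly}(1/(\kappa\delta))$ trials estimate $a_j$ within $\kappa$, with probability at least $1-\kappa$.

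The function of $a_j$ in (2) takes values in $[0,1]$, and it changes by at most $h(\kappa)$ when $a_j$ changes by at most $\kappa$. Drawing $U\sim\nu$ and substituting the estimate of $a_j$ thus gives a $[0,1]$-valued variable whose mean is within $h(\kappa)+2\kappa$ of $m_j$. Choose $\kappa$, polynomial in $\delta/n$, so that this bias is at most $\delta/(2n)$, and average polynomially many copies.

Cut off each rejection loop after polynomially many trials. Hoeffding's inequality and a union bound then make the total failure probability at most $\delta$. ∎

## 4 Hardness of Approximation

All instances in this section are in the graph model and have efficiently samplable profiles. The gaps below exclude randomized approximation algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The gaps also grow with the size of the instance, so an additive error does not help.

**Theorem 2 (Hardness of $\frac14$).** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for every distribution $G$ on $\mathbb R_+$ with mean at most $\delta$. Let $f_i(x)=x$, and let the $\omega_i$ be i.i.d. with law $G$ and independent of the weights. The weights may be correlated with one another. It is NP-hard to distinguish between:*

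- *some $\epsilon$-frugal strategy has revenue at least $(1-\epsilon)n$;*
- *$\mathrm{OPT}\le(\frac14+\epsilon)n$.*

**Theorem 3 (The second-order term).** *Assume UGC. There is an absolute constant $c_0>0$ such that, for all sufficiently small $\gamma>0$, the following problem is NP-hard. Given a market, in which weights and inherent valuations may be correlated, and a number $Y$, distinguish between:*

- *some $\gamma$-frugal strategy has revenue at least $Y$;*
- *$\mathrm{OPT}\le(\frac14-c_0\gamma\ln\frac1\gamma)Y$.*

**Theorem 4 (Independent weights).** *Assume UGC. There is $\delta>0$ such that, for every distribution $G$ on $\mathbb R_+$ with mean at most $\delta$, it is NP-hard to approximate $\mathrm{OPT}$ within $0.493$. This holds when $f_i(x)=x$, every $\omega_i$ has law $G$, and all weights and inherent valuations are mutually independent.*

*Remark 2.* In Theorems 2 and 4, take $G$ to be the exponential distribution with mean $\delta$, conditioned on $[0,1]$. Its hazard rate is increasing. Its density is positive, differentiable and bounded, so it meets every hypothesis of [14, Remark 1] except that the density be non-decreasing.

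We use the following known gap problems. In each, $\eta>0$ is an arbitrarily small constant. Weighted instances are made unweighted by repeating constraints, at negligible loss.

**(H1)** Chan [5, Theorem 1.1], for a prime $q\ge3$ and the pairwise independent subgroup $\mathcal C=\{(y+y'k)_{k\in\mathbb F_q}:y,y'\in\mathbb F_q\}$. Variables take values in $\mathbb F_q$. Each constraint requires a $q$-tuple of distinct variables to lie in a given coset of $\mathcal C$. It is NP-hard to tell whether some assignment satisfies a $1-\eta$ fraction of the constraints, or none satisfies more than a $2q^{2-q}$ fraction.

**(H2)** Austrin and Håstad [3, Theorem 6.3], in gap form. Let $P\subseteq\{0,1\}^d$ support a distribution in which all coordinates have the same mean, and all pairs have the same non-negative covariance. Fix $Q:\{0,1\}^d\to\mathbb R$ with $\mathbb E\,Q\le0$ under every i.i.d. law. Under UGC, given a list of $d$-tuples of Boolean variables, it is NP-hard to tell whether some assignment puts a $1-\eta$ fraction of the tuples in $P$, or every assignment gives $Q$ an average of at most $\eta$.

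**(H3)** Guruswami et al. [8]. Under UGC, given a loopless digraph, it is NP-hard to tell whether some vertex ordering has a $1-\eta$ fraction of the arcs pointing forward, or none has more than $\frac12+\eta$.

**(H4)** Khot et al. and Mossel et al. [12,15]. Under UGC, for some rational constant $\chi>0$, it is NP-hard to tell whether a graph has a cut containing a $\chi$ fraction of its edges, or no cut contains more than a $0.879\chi$ fraction.

When we combine two of these problems, we reduce to both from the same 3SAT formula. They are then simultaneously Yes instances or simultaneously No instances.

*Proof (of Theorem 2).* The theorem follows from the next proposition, because $p(1-p)\le\frac14$. ∎

**Proposition 4 (Rings).** *Let $0<\eta<1$, and let $G$ have mean at most $\eta^2$. There is a polynomial-time reduction from 3SAT to markets of the form in Theorem 2 with the following properties.*

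- *Yes: some $A$ has $|A|\le\eta n$ and $N_1(A)\ge(1-2\eta)n$.*
- *No: for all $A$ and $p$ there is $\tau\in[0,1]$ with*
$$N_p(A)\le(\tau(1-p)+5\eta)\,n,\qquad|V\setminus A|\le(1-\tau p+3\eta)\,n.$$

The idea is to seat the buyers on rings of blocks. One block full of free copies sets off its whole ring at price $1$. In a No instance, however, no block holds many more free copies than the average for its ring. A ring with a fraction $\pi$ of free copies then takes off only at prices up to about $\pi$, and only a $1-\pi$ fraction of it is left to pay.

*Proof.* Choose a prime $q\ge1/\eta$, $q\ge 3$, with $2q^2e^{-\eta^2q/4}\le\eta$, and take an instance of (H1).

A constraint $c$ on variables $(u_k)_{k\in\mathbb F_q}$ has $q^2$ accepting tuples $a$. For each of them, create a *block* of $q$ seats, where seat $k$ has *type* $(u_k,a_k)$. Arrange the $q^2$ blocks of $c$ in a ring. For every $k$ and every $g\in\mathbb F_q$, the ring has exactly $q$ seats of type $(u_k,g)$.

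For each type, create as many buyers as there are seats of that type. Seat them by a uniformly random bijection, independently for different types. Each buyer puts weight $1/q$ on every occupant of the preceding block of her ring, and weight $0$ on everyone else.

*Yes case.* Let $\alpha$ be a good assignment, and let $A$ consist of all buyers of the types $(u,\alpha(u))$. They fill a $1/q$ fraction of every ring. If $\alpha$ satisfies $c$, they fill an entire block of its ring. The rest of that ring then buys at price $1$, one block after another. So $N_1(A)\ge(1-\eta)(1-1/q)n$.

*No case.* Fix $A$ and $p$. Call a buyer *marked* if she is in $A$ or has $\omega_i>\eta$. By Markov's inequality, the latter event has probability at most $\eta$. We use the following notation:

- $\pi(u,g)$ is the probability that a given seat of type $(u,g)$ has a marked occupant;
- $\pi(u)$ is the average of $\pi(u,g)$ over $g$;
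- $\pi_c$ is the average of $\pi(u_k)$ over $k$, which is the expected marked fraction of ring $c$;
- $Z_{c,a}$ is the number of marked occupants of block $a$ of ring $c$.

Put $\lambda=\eta/2$. Consider the random assignment that independently gives each variable $u$ the value $g$ with probability $(1+\lambda\pi(u,g))/(q(1+\lambda\pi(u)))$. It satisfies at most a $2q^{2-q}$ fraction of the constraints in expectation. Multiplying by $q^q$ gives
$$\mathbb E_c\sum_a\ \prod_k\frac{1+\lambda\pi(u_k,a_k)}{1+\lambda\pi(u_k)}\le2q^2.$$
The seats of a block have distinct types, so they are marked independently. The product of the numerators is therefore $\mathbb E(1+\lambda)^{Z_{c,a}}$. The product of the denominators is at most $e^{\lambda q\pi_c}$. Moreover,
$$(\pi_c+\eta)\ln(1+\lambda)-\lambda\pi_c\ge\eta\lambda-\lambda^2=\eta^2/4.$$
Markov's inequality now gives
$$\mathbb E_c\sum_a\mathbb P\big[Z_{c,a}\ge(\pi_c+\eta)q\big]\le2q^2e^{-\eta^2q/4}\le\eta.\tag{5}$$

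Call ring $c$ *open* if $p\le\pi_c+2\eta$, and let $\tau$ be the fraction of open rings. In an open ring, the expected fraction of occupants outside $A$ is at most $1-\pi_c+\eta\le1-p+3\eta$. This proves the bound on $|V\setminus A|$, and it bounds the sales in open rings.

Consider a ring that is not open and in which none of the events in (5) occurs. As long as only marked buyers own the good, every unmarked buyer has value at most $\pi_c+2\eta<p$. So no unmarked buyer ever purchases, and every payer has $\omega_i>\eta$. By (5), the rings that are not open contribute at most $2\eta n$ expected sales in total. This proves the bound on $N_p(A)$. ∎

*Proof (of Theorem 3).* Fix $d\ge40$ and put $\beta=8^{-d}/64$. Let $\eta$ be sufficiently small in terms of $d$.

Let $P$ be the set of strings in $\{0,1\}^d$ of weight $1$ or $4$. Draw a uniform string of weight $1$ with probability $\frac23$, and otherwise a uniform string of weight $4$. Each coordinate has mean $2/d$, and each product of two coordinates has mean $4/(d(d-1))\ge(2/d)^2$. So $P$ meets the hypothesis of (H2).

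Writing $z(y)$ for the fraction of zeros in $y$, define
$$Q(y)=8^{-d}+d\,8^{1-d}\big(z(y)-\tfrac18\big)-\mathbf 1\{y=0\}.$$
The convex function $z^d$ lies above its tangent at $\frac18$. Hence $\mathbb E\,Q\le0$ under every i.i.d. law, and (H2) applies.

Take the market of Proposition 4 with $\omega_i=0$, and let $n$ count its *ring buyers*. Add $\beta n$ *extra buyers*. Divide them into one class for each variable of the (H2) instance, with class sizes proportional to numbers of occurrences. Repeating the constraints of (H1) ensures divisibility. Let $f_i(x)=\min\{x,1\}$, which does not affect the rings. The profile is drawn as follows.

- With probability $\frac78$, ring buyers behave as in Proposition 4. Extra buyers have inherent value $1$ and influence nobody.
- With probability $\frac18$, choose a random tuple of the (H2) instance and a uniformly random representative of each class in it. Every ring buyer puts weight $1$ on these representatives. All other weights and all inherent values are $0$.

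*Yes case.* Give the good to the set from Proposition 4 and to the classes of the variables assigned $1$. This uses at most $(\eta+\beta(4/d+\eta))n\le5\beta n/d$ copies. At price $1$, the expected sales are at least
$$\big(1-2\eta+\tfrac78\beta(1-\tfrac4d-\eta)\big)n\ge(1+\tfrac34\beta)\,n=:Y.$$
This strategy is $(5\beta/d)$-frugal.

*No case.* Fix $A$ and $p>0$. Let $u$ be the fraction of extra buyers outside $A$. Let $\theta$ be the probability that no representative is in $A$, conditional on the second kind of profile. By Proposition 4, the revenue from ring buyers, divided by $n$, is at most
$$\tau p(1-p)\Big(1-\frac\theta8\Big)+(1-\tau)\frac{p(1-\theta)}8+5\eta\ \le\ \frac14-\frac\theta{32}+5\eta.$$
Extra buyers pay at most $\beta un$. If $u\le\frac18$, the total is at most $(\frac14+\frac\beta8+5\eta)n$.

Suppose $u>\frac18$. Pick a random representative of every class, and set its variable to $1$ if the representative is in $A$. Averaging the No guarantee of (H2) over these assignments gives $\theta\ge8^{-d}-\eta=64\beta-\eta$. The total is then at most $(\frac14-\beta+6\eta)n$.

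In both cases,
$$\mathrm{OPT}\le\Big(\frac14+\frac\beta7\Big)n\le\Big(\frac14-\frac\beta{25}\Big)Y.$$
Given a small $\gamma$, take the least $d$ with $5\beta/d\le\gamma$. Then $d=\Theta(\ln\frac1\gamma)$ and $\beta=\Theta(\gamma d)$, which proves the theorem. ∎

*Proof (of Theorem 4).* Let $\eta$ be a small rational constant and put $\delta=\eta^2$. The market has two parts, with no influence between them. In a No instance, the first part yields half of its potential revenue only at prices near $\frac12$. At such prices the second part yields noticeably less than half.

*The first part.* Take an instance of (H3). We may assume that every in-degree equals the corresponding out-degree. Indeed, in a No instance the total excess of out-degrees over in-degrees is at most a $2\eta$ fraction of the arcs, as one sees by ordering the vertices with an excess first. An instance with larger excess can be replaced by a long directed cycle. Any other instance can be balanced by adding that many arcs. This changes $\eta$ by a constant factor.

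Replace each vertex $i$ by a class of as many buyers as its in-degree, for a total of $n_1$ buyers. For a buyer $b$ in class $i$, follow a uniformly random arc backwards twice, obtaining $k\to j\to i$. Then choose a uniformly random $b'$ in class $k$. For $b'\ne b$, the deterministic weight $w_{bb'}$ is the probability of choosing $b'$. If $b$ is uniform, then each of the two arcs is uniform.

In the Yes case, both arcs point forward with probability at least $1-2\eta$. Give the good to the classes that put weight less than $1-\sqrt\eta$ on earlier classes. They contain at most $2\sqrt\eta\,n_1$ buyers. At price $1-\sqrt\eta$, all other classes buy in order.

In the No case, let $j\to i$ be a uniform arc. For functions $\phi,\phi'$ on the vertices, put
$$D(\phi,\phi')=\mathbb E\,\mathrm{sgn}\big(\phi'(i)-\phi(j)\big).$$
Ordering the vertices by $\pm\phi$, with random tie-breaking, shows that $|D(\phi,\phi)|\le2\eta$ for every $\phi$. Apply this to the function that equals $\phi$ or $\phi'$ according to an independent fair coin at each vertex. Expanding gives $|D(\phi,\phi')+D(\phi',\phi)|\le12\eta$. If $\phi$ and $\phi'$ have disjoint ranges, this implies
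$$\mathbb P[\phi(j)<\phi'(i)]\le\mathbb P[\phi(i)<\phi'(j)]+6\eta.\tag{6}$$
By averaging, (6) also holds for random functions.

Fix $A$, $p$ and the inherent valuations, whose average over this part we call $\bar\omega$. Let $u$ be the fraction of buyers who pay. Let $T(b)\ge1$ be the round in which $b$ pays, and put $T(b)=0$ if she never pays. Each payer's value at the time of purchase is at least $p$, so
$$pu\le\bar\omega+\mathbb P[T(b')<T(b)],$$
where $b$ is uniform and $b'$ is chosen as above.

Let $\phi'(i)$ be the value of $T$ at a random member of class $i$. Let $\phi(j)$ be $\frac12$ plus the value of $T$ at a random member of the class reached from $j$ by one random backward step. Make all these choices independently.

The left side of (6) is now $\mathbb P[T(b')<T(b)]$. The probability on the right is $\mathbb P[T_1<T_2]$, where $T_1$ and $T_2$ are i.i.d. conditional on $i$, and each is distributed as $T$ at a uniform buyer. By Jensen's inequality, $\mathbb P[T_1=T_2=0]\ge(1-u)^2$. Therefore
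$$pu\le\frac{1-(1-u)^2}2+6\eta+\bar\omega,$$
which gives $u\le2(1-p)+\sqrt{12\eta+2\bar\omega}$. The expected revenue from the first part is thus at most $(2p(1-p)+O(\sqrt\eta))n_1$.

*The second part.* Take an instance of (H4) with edge set $E$. By taking disjoint copies of both instances, arrange that $\eta\chi|E|=n_1/4$. Replace each vertex $y$ by a class of $\deg(y)$ buyers. This gives $n_2=2|E|=O(n_1/\eta)$ buyers.

If $b$ and $b'$ lie in classes $y$ and $y'$ joined by $\ell$ edges, let $w_{bb'}=1$ with probability $\eta\ell/(\deg(y)\deg(y'))$, and let $w_{bb'}=0$ otherwise. These choices are independent over ordered pairs. When $w_{bb'}=1$, we say that there is a *link* from $b'$ to $b$. Each buyer has $\eta$ incoming links in expectation.

Suppose $A$ contains a fraction $a_y$ of class $y$. The expected number of links from $A$ to its complement is
$$\eta\sum_{yy'\in E}\big(a_y(1-a_{y'})+a_{y'}(1-a_y)\big).$$
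This is $\eta$ times the expected size of a random cut.

In the Yes case, let $A$ consist of the classes on one side of a good cut. A buyer who expects $z\le\eta$ links from $A$ has at least one with probability at least $1-e^{-z}\ge(1-\eta)z$. So the expected sales at any price up to $1$ are at least $(1-\eta)n_1/4$.

In the No case, every payer has one of the following:

- a link from $A$;
- an inherent value of at least $p$;
- a link from a buyer whose inherent value is at least $p$;
- a link from a buyer who herself has an incoming link.

Since $p\,\mathbb P[\omega_i\ge p]\le\delta$, the expected revenue from this part is at most
$$0.879\,p\,\frac{n_1}4+n_2(\delta+\eta\delta+\eta^2)=\Big(\frac{0.879\,p}4+O(\eta)\Big)n_1.$$

*Combining the parts.* In the Yes case, the price $1-\sqrt\eta$ gives $\mathrm{OPT}\ge(\frac54-O(\sqrt\eta))n_1$. In the No case,
$$\frac{\mathrm{OPT}}{n_1}\le\max_{p\in[0,1]}\Big\{2p(1-p)+\frac{0.879\,p}4\Big\}+O(\sqrt\eta)\le0.616+O(\sqrt\eta).$$
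Since $0.616/1.25<0.493$, the theorem follows for small enough $\eta$. ∎
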